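# Limits of message-passing structural priors for partially known sparse graphs and weakly coupled Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a structural prior can help in estimating a partially known graph when the prior is applied through a finite-precision message-passing network. The graph has $n$ nodes and follows any permutation-invariant prior with linearly many edges and uniformly integrable degrees. A fixed fraction of its entries is revealed at random, and its adjacency matrix is observed in Gaussian noise. We prove that a network aggregating $n^w$ bits per node, over all layers and sampling steps, needs at least a fraction $1-w$ of the signal-to-noise ratio that entrywise thresholding needs for almost exact recovery. In a computational model that contains these networks and allows unrestricted post-processing, the threshold is exactly the larger of this bound and the Bayes threshold. Below the bound, the optimal error on grids is given by a bond percolation probability and is attained by a rule that ignores the prior. The results extend to bounded-degree Gaussian graphical models with weak equal couplings, for algorithms that read the sample covariance of $k\gg n^3$ observations. In the weak-coupling limit $k\to\infty$, the lower bound applies to the annealed Langevin estimator of Sevilla, Marques and Segarra.

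## 1 INTRODUCTION

A Gaussian graphical model (GGM) is a distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^n$. Its graph is the off-diagonal support of $\Theta$, and most estimators of this graph assume only that it is sparse.

Sevilla et al. (2024) proposed to use richer information. They train a graph neural network (GNN) to approximate the score of a prior on graphs. They then add a likelihood term and complete a partially known adjacency matrix by annealed Langevin dynamics. They give a consistency theorem for fixed $n$ and report clear gains on structured graphs, such as grids with about 50 nodes. Their theorem does not quantify these gains, and it treats the sampler as exact. We ask how large the gains can be as $n$ grows.

**Related work and limitations.** Without computational restrictions, structure can be very valuable. Ding et al. (2020) and Hou and Liu (2026) determine the thresholds for recovering many families of sparse graphs hidden in noise. For a $d$-dimensional grid, the required signal-to-noise ratio is at least $d$ times smaller than that of entrywise thresholding. These results do not say whether a score network can realize that gain.

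Wang et al. (2025) find experimentally that graph diffusion models distort subgraph counts. They give a sufficient condition for a GNN to express the score and leave the converse open. The depth–width lower bounds of Loukas (2020) concern worst-case graph problems rather than denoising under a given prior.

The closest lower bounds are on communication and memory for planted problems such as cliques and bicliques (Rashtchian et al., 2021; Garg et al., 2026). They treat particular planted structures on a small set of nodes. We know of no earlier bound that covers arbitrary permutation-invariant priors or locates a sharp recovery threshold as a function of network size.

**Addressing these limitations.** A message-passing network may keep a state for each of the $n^2$ pairs. However, pairs interact only through aggregates formed at the nodes. We charge for the bits in these aggregates and for nothing else. Our bounds therefore hold for all weights, all nonlinearities, and any amount of training data, and they use no hardness conjecture.

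We borrow the product structure of transcripts and the information budget from Bar-Yossef et al. (2004), and their use for Gaussian inputs from Braverman et al. (2016). Rashtchian et al. (2021) reduce finding a biclique to locating one of its nodes, which is related to our approach. Our additional step is a swap of two clusters of known edges. The swap preserves every permutation-invariant prior, and we show that a small network cannot detect it.

**Contributions.** We prove three main results.

1) For every permutation-invariant prior, below an explicit signal level, a network with $W$ bits per node essentially cannot recover edges that leave small, low-degree clusters of known edges (Theorem 1).

2) For sparse priors, this gives the exact threshold for almost exact recovery in our computational model (Theorem 2). For grids, and for bounded-degree priors with few known entries, we also find the optimal error below the bound (Theorem 3).

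3) We transfer these results to weakly coupled bounded-degree GGMs with $k\gg n^3$. We also transfer the lower bound to the algorithm of Sevilla et al. (2024) as $k\to\infty$ (Theorem 4).

**Notation.** We identify a graph on $\{1,\dots,n\}$ with its edge set and its adjacency matrix. Logarithms are natural, $\bar\Phi$ is the standard Gaussian tail, and TV is total variation distance. Limits are taken as $n\to\infty$ unless stated otherwise. Constants in $O_r(\cdot)$ may depend on $r$.

## 2 PROBLEM FORMULATION

The graph $A$ is drawn from a prior $p=p_n$ that is *exchangeable*, that is, invariant under relabeling of the nodes. This is the symmetry built into equivariant score networks. Independently of $A$, each pair is revealed independently with a fixed probability $q\in[0,1)$. Let $\mathcal U$ be the set of unknown pairs and $K=A\setminus\mathcal U$ the set of known edges. For every pair $e$ we observe

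$$Y_e=\mu A_e+Z_e,\qquad Z_e\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad \mu\ge0. \tag{1}$$

With $\sigma=1/\mu$, the matrix $\sigma Y$ is the input on which a score network is trained at noise level $\sigma$. Section 4 shows that (1) also describes the sample covariance of a weakly coupled GGM.

**Definition 1.** A *scan algorithm with $W$ bits per node* has free access to $\mathcal U$, $K$ and an independent random seed. It performs a sequence of scans whose register sizes are fixed in advance and sum to at most $nW$ bits.

In each scan, it chooses a row $i$ and reads the entries $Y_{ij}$ in increasing order of $j$, updating the register after each one. The final content of the register is published. The row and the update rules may depend on the free information and on everything published earlier, and the rules may vary with $j$.

Each output $\hat A_e\in\mathbb R$ is a function of $Y_e$, the published values and the free information. All these functions are arbitrary measurable maps.

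To see that this covers message passing, consider a network with node states $h_i$ and edge states $E_{ij}$. A layer aggregates messages $\psi(h_i,h_j,E_{ij})$ over $j$, updates $h_i$, and then updates $E_{ij}$ from $(E_{ij},h_i,h_j)$. The EDP-GNN (Niu et al., 2020) used by Sevilla et al. (2024) has this form. Each sum or maximum held in a finite-precision accumulator is one scan, and softmax attention is a ratio of such sums. By induction, every node state is determined by the published values and the free information, and $E_{ij}$ is determined by these and $Y_{ij}$. Hence

$$W=\text{network evaluations}\times\text{depth}\times\text{accumulators per node and layer}\times\text{bits per accumulator}.$$

Edge states may have any dimension and precision. The training set and the Langevin noise are part of the seed.

The *risk* of an estimator is $\mathbb E\sum_{e\in\mathcal U}(\hat A_e-A_e)^2$. For binary outputs, this is the expected number of errors. Let $R_n(\mu,W)$ be its infimum over scan algorithms, and let $R_n(\mu)$ be the Bayes risk.

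**Problem 1.** *Given the prior, the known fraction $q$ and the budget $W$, determine when $R_n(\mu,W)=o(n)$, and find the risk when this fails.*

We call an exchangeable prior *sparse* if $\liminf\mathbb E|A|/n>0$ and the degree of node 1 is uniformly integrable over $n$. A bounded degree moment of any order above one gives uniform integrability, so power-law degrees are allowed. We write

$$\mu_\gamma=\sqrt{2\gamma\log n},\qquad \gamma_\star=\inf\{\gamma>0:R_n(\mu_\gamma)=o(n)\}.$$

For a sparse prior and $\gamma>1$, declaring an edge whenever $Y_e>\sqrt{2\log n}$ has risk $o(n)$. Thus $\gamma_\star\le1$, and the gap between $\gamma_\star$ and $1$ measures the value of the prior.

## 3 LIMITS OF MESSAGE PASSING FOR SUPPORT ESTIMATION

Section 3.1 shows that a scan algorithm does not notice the addition of a few typical edges. Section 3.2 constructs many graphs that are as plausible as $A$ and differ from it in a few edges. Section 3.3 combines these facts into the lower bound, and Section 3.4 shows that the bound is sharp.

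### 3.1 Adding edges

Let $1\le W\le n$ and suppose that

$$a:=\sqrt{2\log(n/W)}-\mu\longrightarrow\infty. \tag{2}$$

Put $\nu=\mathcal N(\mu,1)$. On $(-\infty,\mu+a]$, the density of $\nu$ with respect to $\mathcal N(0,1)$ is at most

$$\Lambda:=e^{\mu^2/2+\mu a}=\frac nW\,e^{-a^2/2}.$$

Let $g\in[0,1]$ be a function of a real variable $y$ and of other variables independent of $y$. Splitting at $\mu+a$ and applying Cauchy–Schwarz gives

$$\mathbb E_{y\sim\nu}\,g\le\bar\Phi(a)+\big(\Lambda\,\mathbb E_{y\sim\mathcal N(0,1)}\,g^2\big)^{1/2}. \tag{3}$$

Split the nodes into $t=\lceil a\rceil$ consecutive intervals of size at most $\lceil n/t\rceil$. The *block* of a pair $ij$ is the unordered pair of intervals containing $i$ and $j$. The *transcript* $\Pi$ records the register at the end of each interval in each scan. It determines all published values.

Fix $\mathcal U$, $K$ and the seed, so that $\Pi$ is a function of $Y$. For any graph $B$, let $P_B$ be the law of (1) with $B$ in place of $A$. We write $P_B[\cdot]$ for the law of a statistic and $Y_B=(Y_e)_{e\in B}$.

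**Lemma 1.** *For every graph $B$, there are numbers $\delta_B(e)\ge0$, $e\notin B$, such that*

$$\sum_{e\notin B}\delta_B(e)\le n^2\big(\bar\Phi(a)+\sqrt t\,e^{-a^2/4}\big)=o(n^2)$$

*and the following holds. If $F$ is a set of non-edges of $B$ that lie in distinct blocks, then*

$$\mathrm{TV}\Big(P_{B\cup F}[\Pi,Y_B,Y_F],\ P_B[\Pi,Y_B]\otimes\nu^{\otimes F}\Big)\le\sum_{e\in F}\delta_B(e).$$

*Proof.* The proof is in Section A.1 of the Supplementary Material (SM). ∎

### 3.2 Swapping clusters

Fix an integer $r\ge1$. The *cluster* $C_x$ of a node $x$ is its connected component in $K$. Let $N_x$ consist of $C_x$ and all its neighbors in $A$. We call $x$ *tame* if $|C_x|\le r$ and every node of $N_x$ has degree at most $r$ in $A$.

An edge of $A$ is *$r$-detached* if it can be written as $ux$ with $x$ tame and $u\notin C_x$. Such an edge is necessarily unknown. Let $D_r\le rn$ be the number of $r$-detached edges.

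List $C_x$ with $x$ first and the other nodes in increasing order. The *type* of a tame node $x$ is the pair of graphs that $K$ and $A$ induce on this list. The number of types is at most a constant $\theta_r$.

Call $(x,y)$ *compatible* if both nodes are tame, they have the same type, and $N_x\cap N_y=\emptyset$. Let $\rho$ exchange the two lists term by term and fix all other nodes. This involution depends only on $K$, $x$ and $y$, and it preserves $K$. Define

$$A'=\rho A,\qquad F_{xy}=A'\setminus A.$$

The graph $A'$ is obtained by replacing each edge $vz$, where $z\in C_x\cup C_y$ and $v\notin C_x\cup C_y$, with the pair $v\rho(z)$. These new pairs are non-edges of $A$ because $N_x\cap N_y=\emptyset$, so they form $F_{xy}$. In particular, $|F_{xy}|\le2r^2$.

A compatible pair is *swappable* if $F_{xy}\subseteq\mathcal U$. Let $m_x$ be the number of nodes $y$ for which $(x,y)$ is swappable. A pair $(x,y)$ of tame nodes is *crowded* if two nodes of $N_x\cup N_y$ lie in the same interval.

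**Lemma 2.** *For every exchangeable prior, the following statements hold.*

*(a) Fix $\mathcal U$. If $(x,y)$ is swappable for $A$, then $A'\setminus\mathcal U=K$ and $p(A')=p(A)$. Moreover, $(y,x)$ is swappable for $A'$, and that swap returns $A$.*

*(b) Each pair of nodes belongs to $F_{xy}$ for at most $4r^3$ compatible pairs $(x,y)$.*

*(c) The expected number of crowded pairs is $O_r(n^2/t)$.*

*(d) For every $\eta>0$, there is $c=c(\eta,r,q)>0$ such that, for large $n$, the expected number of tame nodes with $m_x<cn$ is at most $\eta n$.*

*Proof.* The proof is in Section A.2 of the SM. ∎

### 3.3 Lower bound

**Theorem 1.** *Fix $q\in[0,1)$ and $r\ge1$. If $1\le W\le n$ and $\sqrt{2\log(n/W)}-\mu\to\infty$, then, uniformly over exchangeable priors,*

$$R_n(\mu,W)\ge\mathbb E D_r-o(n).$$

*Proof.* We may fix the seed and clip the outputs to $[0,1]$. Since $D_r\le rn$, we may also assume that the risk is at most $rn$. For given $(\mathcal U,K)$ and any graph $B$, let $g_B(e)$ be the expectation of $\hat A_e$ under $P_B$.

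Let $\mathcal T(A)$ be the set of triples $(u,x,y)$ such that $(x,y)$ is swappable, $ux\in A$ and $u\notin C_x$. Take such a triple and put $e=ux\in A\setminus A'$. If $(x,y)$ is not crowded, all pairs of $A\triangle A'$ lie in distinct blocks. We apply Lemma 1 three times.

- With $B=A$ and $F=A'\setminus A$, it compares the laws of $(\Pi,Y_e)$ under $P_A$ and $P_{A\cup A'}$.
- With $B=A'$ and $F=A\setminus A'$, it compares the latter law with $P_{A'}[\Pi]\otimes\nu$.
- With $B=A'$ and $F=\{e\}$, it compares $P_{A'}[\Pi]\otimes\nu$ with the law of $(\Pi,Y_e)$ under $P_{A'+e}$.

Since $\hat A_e$ is a function of $(\Pi,Y_e)$ with values in $[0,1]$, every triple satisfies

$$g_A(ux)\le g_{A'+ux}(ux)+\sum_{f\in A'\setminus A}\delta_A(f)+2\sum_{f\in A\setminus A'}\delta_{A'}(f)+\mathbb 1\{(x,y)\text{ crowded}\}. \tag{4}$$

Sum (4) over $\mathcal T(A)$ and take expectations over $(A,\mathcal U)$. By Lemma 2(a), the map $(A,u,x,y)\mapsto(A',u,y,x)$ is an involution that preserves $\mathcal U$, $K$ and the probability of the configuration. Apply this change of variables to the first and third terms on the right. Using Lemma 2(c) for the last term, we obtain

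$$\mathbb E\sum_{\mathcal T(A)}g_A(ux)\le\mathbb E\sum_{\mathcal T(A)}\Big[g_{A+uy}(uy)+3\sum_{f\in F_{xy}}\delta_A(f)\Big]+O_r(n^2/t).$$

Here $uy\in F_{xy}\subseteq\mathcal U\setminus A$, and each $(x,y)$ occurs in at most $r$ triples. Lemma 2(b) therefore gives

$$\mathbb E\sum_{\mathcal T(A)}g_A(ux)\le4r^4\,\mathbb E\sum_{f\in\mathcal U\setminus A}\big[g_{A+f}(f)+3\delta_A(f)\big]+O_r(n^2/t). \tag{5}$$

The terms $\delta_A(f)$ contribute $o(n^2)$ by Lemma 1. For the other terms, (3) applied to the coordinate $Y_f$ gives

$$g_{A+f}(f)\le\bar\Phi(a)+\big(\Lambda\,\mathbb E_{P_A}\hat A_f^2\big)^{1/2}.$$

The sum of $\hat A_f^2$ over $\mathcal U\setminus A$ is part of the loss, so its expectation is at most $rn$. By Cauchy–Schwarz and $W\ge1$,

$$\mathbb E\sum_{f\in\mathcal U\setminus A}g_{A+f}(f)\le n^2\bar\Phi(a)+\sqrt{\Lambda n^2\cdot rn}\le n^2\big(\bar\Phi(a)+\sqrt r\,e^{-a^2/4}\big)=o(n^2).$$

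Thus the left side of (5) is $o(n^2)$. It equals $\mathbb E\sum_{(u,x)}m_x\,g_A(ux)$, where the sum runs over edges $ux$ with $x$ tame and $u\notin C_x$. By Lemma 2(d),

$$\mathbb E\sum_{(u,x)}g_A(ux)\le r\eta n+\frac{o(n^2)}{cn}.$$

Since $\eta$ is arbitrary, the outputs on $r$-detached edges have expected sum $o(n)$. The inequality $(1-\hat A_e)^2\ge1-2\hat A_e$ completes the proof. ∎

### 3.4 Sharp threshold

About $n^{2-\gamma}$ entries of pure noise are as large as a typical true edge. A budget of $W=n^w$ suffices to list them all when $\gamma>1-w$. The next lemma shows that this list loses little information.

**Lemma 3.** *Let the prior be sparse, let $\gamma>\gamma_\star$ and $\mu=\mu_\gamma$, and put $Q=\{e:Y_e>\mu-\sqrt\mu\}$. Then $H(A\mid Q,\mathcal U,K)=o(n\log n)$.*

*Proof.* The proof is in Section A.3 of the SM. ∎

**Theorem 2.** *Let the prior be sparse, let $q\in[0,1)$, and let $W=n^{w+o(1)}\ge1$ with $w\in[0,1)$. Then $R_n(\mu_\gamma,W)=o(n)$ if*

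$$\gamma>\max\{\gamma_\star,\,1-w\},$$

*and this fails if $\gamma<\max\{\gamma_\star,1-w\}$. If $\gamma<1-w$, then $\liminf R_n(\mu_\gamma,W)/n>0$.*

*Proof.* Failure for $\gamma<\gamma_\star$ holds by definition. Suppose that $\gamma<1-w$, so that (2) holds. Call a node *heavy* if it or one of its neighbors has degree above $r$. By exchangeability and uniform integrability,

$$\mathbb P(\text{node 1 is heavy})\le\mathbb E\big[(1+\deg 1)\,\mathbb 1\{\deg1>r\}\big]\xrightarrow{r\to\infty}0 \tag{6}$$

uniformly in $n$. Sparsity also gives $\liminf\mathbb P(\deg1\ge1)>0$. For large $r$, the expected number of nodes that are neither heavy nor isolated is therefore linear in $n$. With probability at least $(1-q)^r$, all edges at such a node are unknown, and they are then $r$-detached. Theorem 1 gives the lower bound.

For the upper bound, entrywise thresholding handles $w=0$. Let $w>0$ and choose $\gamma'$ with $\max\{\gamma_\star,1-w\}<\gamma'<\gamma$. Rotate each $Y_e$ together with an independent standard Gaussian from the seed. This produces matrices $Y'$ and $Y''$ that are independent given $A$ and follow (1) with signals $\mu'=\mu_{\gamma'}$ and $\mu''=\mu_{\gamma-\gamma'}$. Put

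$$Q=\{e:Y'_e>\mu'-\sqrt{\mu'}\},\qquad J=\{e\in Q:Y''_e>\mu''/2\}.$$

Then $\mathbb E|A\setminus Q|=o(n)$ and

$$\mathbb E|Q|\le O(n)+n^{2-\gamma'+o(1)}=o(nW/\log n).$$

A scan with $O(\log n)$ bits can publish the next element of $Q$ in a row, together with its membership in $J$, or report that none remains. With probability $1-o(1)$, the budget thus suffices to publish $Q$ and $J$.

By Lemma 3, $H(A\mid Q,\mathcal U,K)\le\epsilon_n^2n\log n$ for some $\epsilon_n\to0$ with $\epsilon_n\ge1/\log n$. Let $\mathcal B$ contain the graphs whose conditional probability given $(Q,\mathcal U,K)$ is at least $n^{-\epsilon_nn}$. Then $|\mathcal B|\le n^{\epsilon_nn}$, and Markov's inequality gives $\mathbb P(A\notin\mathcal B)\le\epsilon_n$. Choose $B\in\mathcal B$ minimizing $|(B\cap Q)\triangle J|$ and output $\hat A=B\cap Q$. If the budget runs out or $\mathcal B$ is empty, output the empty graph.

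Given $(A,Q,\mathcal U)$, the set $J$ is obtained from $A\cap Q$ by flipping each pair of $Q$ independently with probability $\alpha=\bar\Phi(\mu''/2)\le n^{-(\gamma-\gamma')/4}$. A graph that differs from $A$ on $m$ pairs of $Q$ fits $J$ at least as well as $A$ with probability at most $(4\alpha)^{m/2}$. Since

$$n^{\epsilon_nn}\,(4\alpha)^{\sqrt{\epsilon_n}\,n/2}\to0,$$

a union bound shows that $|\hat A\triangle A|/n\to0$ in probability.

Finally, replace $\hat A$ by the empty graph if $|\hat A|>\kappa n$, where $\kappa$ is a constant. The loss is then at most $|A|+\kappa n$, so

$$\limsup_n\frac{R_n(\mu_\gamma,W)}n\le\sup_n\mathbb E\Big[\frac{3|A|}n\,\mathbb 1\{|A|>\kappa n/2\}\Big].$$

The variables $|A|/n$ are uniformly integrable, since $2|A|/n$ is an average of identically distributed degrees. Letting $\kappa\to\infty$ finishes the proof. ∎

This decoder performs unrestricted computation on the published values. It shows that the lower bound is tight for scan algorithms. We do not claim that it is efficient or that a trained GNN would find it.

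## 4 CONSEQUENCES FOR GRIDS, SCORES AND GGMS

Throughout this section, $W=n^{w+o(1)}\ge1$ with $w\in[0,1)$.

**Partially unknown grids.** For fixed $d\ge2$, the *grid prior* is a uniformly random relabeling of the box $\{1,\dots,\ell\}^d\subset\mathbb Z^d$, with $n=\ell^d$. The next lemma is a first-moment bound of the kind developed by Ding et al. (2020) and Hou and Liu (2026).

**Lemma 4.** *For the grid prior and every $q\in[0,1)$, we have $\gamma_\star\le1/d$.*

*Proof.* The proof is in Section A.4 of the SM. ∎

The threshold for scan algorithms on grids is therefore exactly $1-w$ whenever $w\le1-1/d$. Below that threshold we can compute the risk. Let $D_\infty$ count the edges of $A$ whose endpoints lie in different clusters. Consider the rule

$$\hat A_{ij}=\mathbb 1\{Y_{ij}>\mu/2\}\cdot\mathbb 1\{i\text{ and }j\text{ are joined by a path of at most }\log\log n\text{ known edges}\}. \tag{7}$$

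It uses neither scans nor the prior.

**Theorem 3.** *Let $0<\gamma<1-w$ and $q\in[0,1)$. Suppose that either (i) the prior is exchangeable, its degrees are at most a constant $\Delta$, and $q(\Delta-1)<1$, or (ii) the prior is the grid prior. Then*

$$R_n(\mu_\gamma,W)=\mathbb E D_\infty+o(n),$$

*and (7) attains this risk up to $o(n)$. In case (ii),*

$$\frac{R_n(\mu_\gamma,W)}n\longrightarrow d\cdot\mathbb P_q(\text{two given adjacent sites are not connected}),$$

*where $\mathbb P_q$ is bond percolation on $\mathbb Z^d$ with parameter $q$.*

*Proof.* In case (ii), set $\Delta=2d$. At most $n(\Delta+1)^{\log\log n}=n^{1+o(1)}$ pairs satisfy the path condition in (7). Each is misclassified with probability at most $n^{-\gamma/4}$. Hence (7) has risk at most $\mathbb EG+o(n)$, where $G$ counts the edges of $A$ that fail the path condition. Since $D_r\le D_\infty\le G$, Theorem 1 reduces the claim to

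$$\lim_{r\to\infty}\limsup_n\ \mathbb E(G-D_r)/n=0.$$

Let $\Delta\le r\le\log\log n$, and consider an edge counted by $G$ but not by $D_r$. Both of its endpoints lie in clusters with more than $r$ nodes, and no path of at most $r$ known edges joins them.

In case (i), the size of a cluster is dominated by the total size of a branching process. The root has $\mathrm{Bin}(\Delta,q)$ children and every other individual has $\mathrm{Bin}(\Delta-1,q)$ children. This process is subcritical, so the probability of the event vanishes uniformly as $r\to\infty$.

In case (ii), for all but $o(n)$ edges the event has the same probability as in $\mathbb Z^d$. As $r\to\infty$, it decreases to the event that two adjacent sites lie in distinct infinite clusters. This has probability zero, because bond percolation on $\mathbb Z^d$ almost surely has at most one infinite cluster (Aizenman et al., 1987).

Likewise, $\mathbb ED_r/n$ tends to $d$ times the probability that two adjacent sites lie in distinct clusters, at least one of size at most $r$. Letting $r\to\infty$ and using uniqueness again gives the formula. ∎

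For planar grids with $1/2<\gamma<1-w$, the Bayes estimator thus makes $o(n)$ errors, while no network of this size improves on (7) to leading order.

**Fully unknown graphs and learned scores.** Let $p_\sigma$ be the density of $\tilde A=A+\sigma Z$. Norms below sum over unordered pairs.

**Corollary 1.** *Let the prior be sparse, $q=0$ and $\gamma<1-w$. Then $R_n(\mu_\gamma,W)=\mathbb E|A|-o(n)$. If also $\gamma>\gamma_\star$ and $\sigma=1/\mu_\gamma$, then every message-passing network $g$ with $W$ bits per node satisfies*

$$\sigma^4\,\mathbb E\|g(\tilde A)-\nabla\log p_\sigma(\tilde A)\|^2\ge\mathbb E|A|-o(n).$$

*Proof.* When $q=0$, an edge that is not $r$-detached has a heavy endpoint. By (6) and uniform integrability, the expected number of such edges, divided by $n$, vanishes uniformly as $r\to\infty$. Theorem 1 and the zero estimator give the first claim.

Differentiating $p_\sigma$ gives Tweedie's formula $\tilde A+\sigma^2\nabla\log p_\sigma(\tilde A)=\mathbb E[A\mid\tilde A]$. The left side of the second claim is therefore the risk of the scan algorithm $\tilde A+\sigma^2g(\tilde A)$ minus the Bayes risk, and the Bayes risk is $o(n)$. ∎

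On the same scale, the score of pure noise, $-\tilde A/\sigma^2$, has error at most $\mathbb E|A|$. At these noise levels, no amount of training improves on it to leading order.

**Weakly coupled GGMs.** Now suppose that we observe $k$ independent samples from $\mathcal N(0,\Theta_0^{-1})$, where

$$\Theta_0=I-\beta A,\qquad \beta=\mu_\gamma/\sqrt k,$$

and the degrees are at most a constant $\Delta$. Let $S$ be the sample covariance.

**Lemma 5.** *If $k/n^3\to\infty$, then $\sqrt k(S-I)$ is within $o(1)$ in total variation of $\mu_\gamma A+Z$, uniformly in $A$. Here $Z$ is symmetric with independent centered Gaussian entries, of variance 1 above the diagonal and 2 on it.*

*Proof.* The proof is in Section A.5 of the SM. ∎

We recall Algorithm 1 of Sevilla et al. (2024). It first computes the maximum likelihood estimate $\hat\Theta$ subject to the known zeros. It then runs $M$ Langevin chains of $LT$ steps each on the unknown entries of a real matrix $\tilde A$. The drift at $e$ is the network output plus a constant multiple of

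$$k\,\hat\Theta_e\,(\tilde\Theta^{-1}-S)_e,\qquad \tilde\Theta=\hat\Theta\circ(\tilde A+I), \tag{8}$$

where $\circ$ is the entrywise product. The final states are rounded, averaged and thresholded at a level $\tau_k$.

**Theorem 4.** *Consider the GGM above, with a sparse prior of bounded degree.*

*(a) Let $k/n^3\to\infty$ and $W\ge\log^2n$. Then the Bayes risk is $R_n(\mu_\gamma)+o(n)$. Under their respective hypotheses, the statements about the optimal risk in Theorems 2 and 3 hold for scan algorithms that read $S$ and know its diagonal. In particular, the sample size threshold for risk $o(n)$ is*

$$k=2\max\{\gamma_\star,\,1-w\}\,\beta^{-2}\log n.$$

*(b) Fix $n$ and $\gamma$, a message-passing score network with $W_0$ bits per node, and the step sizes, noise levels and integers $M,L,T$ of the Langevin algorithm. For any sequence $\tau_k$, the output of that algorithm satisfies*

$$\liminf_{k\to\infty}\ \mathbb E|\hat A\triangle A|\ge R_n(\mu_\gamma,\,MLT\,W_0).$$

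*Proof.* (a) We first make the loss bounded. Clip the outputs to $[0,1]$. With $O(\log n)$ more bits per node, compute $\sum_{e\in\mathcal U}\hat A_e^2$, rounding each term up to a multiple of $n^{-2}$. If the result exceeds $2\Delta n+1$, output zero instead. In that case the original output had squared norm above $4|A|$, so the change does not increase the loss. The loss is now always $O(n)$, as is that of the posterior mean.

By Lemma 5, such an algorithm has the same risk in both models up to $o(n)$. The diagonal of $Z$ can be absorbed into the seed. The optimal risk in the GGM therefore lies between $R_n(\mu_\gamma,2W)-o(n)$ and $R_n(\mu_\gamma,W/2)+o(n)$. Since $S$ is sufficient, the claim on the Bayes risk follows in the same way.

(b) Condition on $(A,\mathcal U)$ and write $S=I+Y/\sqrt k$, where $Y$ now includes a diagonal. Let $P$ be the projection that sets the known non-edges to zero. By strict concavity, $\hat\Theta$ is the unique positive definite solution of $P(\hat\Theta^{-1}-S)=0$ in the range of $P$. For fixed $Y$, the implicit function theorem at $S=I$ gives

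$$\hat\Theta=I-PY/\sqrt k+O(1/k).$$

For fixed $\tilde A$ and $e\in\mathcal U$, it follows that $(\tilde\Theta^{-1})_e=\tilde A_eY_e/\sqrt k+O(1/k)$. Hence (8) converges to $Y_e^2(1-\tilde A_e)$.

Given $Y$, the joint density of all iterates is a finite product of Gaussian densities whose means converge pointwise. By Scheffé's lemma, the conditional law of the iterates converges in total variation. The law of $Y$ also converges in total variation, by Lemma 5 with $n$ fixed. By dominated convergence, so does the joint law.

In the limiting procedure, the likelihood term at $e$ depends only on $Y_e$ and $\tilde A_e$. This procedure is therefore a scan algorithm with $MLT\,W_0$ bits per node. Thresholding an average of $M$ binary values gives only finitely many distinct rules, and each has risk at least $R_n(\mu_\gamma,MLT\,W_0)$. The loss is at most $n^2$, so the claim follows. ∎

In particular, suppose that $MLT\,W_0=n^{o(1)}$, and let first $k$ and then $n$ tend to infinity. For every $\gamma<1$, the Langevin estimator makes linearly many errors. Under any sparse bounded-degree prior, it therefore does not improve on the threshold obtained by thresholding the entries of $S$.

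## 5 CONCLUSIONS

For sparse exchangeable priors, a finite-precision message-passing network with $n^w$ bits per node can save at most a fraction $w$ of the signal-to-noise ratio needed for almost exact recovery by thresholding. On planar grids, the prior saves at least one half, and realizing that saving requires $n^{1/2-o(1)}$ bits per node. Architectures that form an aggregate for every pair, for instance by multiplying $n\times n$ matrices, have $W\ge n$ and are not restricted by our bounds.

The results are asymptotic and are consistent with the experiments of Sevilla et al. (2024), where the total budget far exceeds $n$. Our GGM statements require weak couplings and $k\gg n^3$, because Lemma 1 uses the independence of the entries. We leave open whether the same threshold holds for smaller $k$.

## References

Aizenman, M., Kesten, H., and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111:505–531.

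Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *ACM Symposium on Theory of Computing*.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49(3):503–532.

Ding, J., Wu, Y., Xu, J., and Yang, D. (2020). Consistent recovery threshold of hidden nearest neighbor graphs. In *Conference on Learning Theory*.

Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

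Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28:804–847.

Loukas, A. (2020). What graph neural networks cannot learn: depth vs width. In *International Conference on Learning Representations*.

Niu, C., Song, Y., Song, J., Zhao, S., Grover, A., and Ermon, S. (2020). Permutation invariant graph generation via score-based generative modeling. In *International Conference on Artificial Intelligence and Statistics*.

Rashtchian, C., Woodruff, D. P., Ye, P., and Zhu, H. (2021). Average-case communication complexity of statistical problems. arXiv:2107.01335.

Sevilla, M., Marques, A. G., and Segarra, S. (2024). Estimation of partially known Gaussian graphical models with score-based structural priors. In *International Conference on Artificial Intelligence and Statistics*. arXiv:2401.14340.

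Wang, X., Liu, Y., Pang, L., Chen, S., and Zhang, M. (2025). Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488.

---

# Supplementary Material

## A PROOFS OF LEMMAS

### A.1 Proof of Lemma 1

The transcript takes at most $2^{tnW}$ values. A value $\pi$ determines the row and the update rules of every scan, as well as the register content at the start of every interval. The event $\{\Pi=\pi\}$ is thus an intersection of conditions, each involving one row within one interval. Each condition concerns a single block, so the event is a Cartesian product over blocks.

Put $V=(\Pi,Y_B)$. Under $P_B$ and given $Y_B$, the other entries are independent standard Gaussians. Conditioning further on $\Pi$ restricts them to a product set, which almost surely has positive probability. Hence entries in distinct blocks are independent given $V$. Each $Y_e$ with $e\notin B$ has a conditional density $f_e(\cdot\mid V)$ with respect to $\mathcal N(0,1)$.

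It follows that, under $P_B$, the pair $(V,Y_F)$ has density $\prod_{e\in F}f_e$ with respect to $P_B[V]\otimes\mathcal N(0,1)^{\otimes F}$. The likelihood ratio of $P_{B\cup F}$ to $P_B$ is $\prod_{e\in F}e^{\mu Y_e-\mu^2/2}$, a function of $Y_F$ alone. Under $P_{B\cup F}$, the pair $(V,Y_F)$ therefore has density $\prod_{e\in F}f_e$ with respect to $P_B[V]\otimes\nu^{\otimes F}$.

Define

$$\delta_B(e)=\mathbb E\big(1-f_e(y\mid V)\big)_+,\qquad (V,y)\sim P_B[V]\otimes\nu.$$

The total variation distance in the lemma equals $\mathbb E(1-\prod_{e\in F}f_e)_+$ under $P_B[V]\otimes\nu^{\otimes F}$. This is at most $\sum_{e\in F}\delta_B(e)$, since $(1-ss')_+\le(1-s)_++(1-s')_+$ for $s,s'\ge0$.

It remains to bound the sum of all $\delta_B(e)$. By (3) and the inequality $(1-s)_+^2\le2(s\log s-s+1)$,

$$\delta_B(e)\le\bar\Phi(a)+\sqrt{2\Lambda\,I(Y_e;V)},$$

where the mutual information is computed under $P_B$. Independence of the entries gives

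$$\sum_{e\notin B}I(Y_e;V)\le I(Y_{B^c};V)=I(Y_{B^c};\Pi\mid Y_B)\le tnW.$$

There are at most $n^2/2$ pairs, so Cauchy–Schwarz yields

$$\sum_{e\notin B}\delta_B(e)\le n^2\bar\Phi(a)+\sqrt{\Lambda n^2\cdot tnW}=n^2\big(\bar\Phi(a)+\sqrt t\,e^{-a^2/4}\big).\qquad∎$$

### A.2 Proof of Lemma 2

(a) The removed edges join different clusters and are therefore unknown. The added edges are unknown by assumption. Hence $A'\setminus\mathcal U=K$, and exchangeability gives $p(A')=p(A)$.

The permutation $\rho$ maps $(A,K)$ to $(A',K)$ and exchanges $x$ and $y$. It thus preserves their tameness and the disjointness of their neighborhoods. The graphs induced on $C_x$ and $C_y$ are unchanged, so the types still agree. The reverse swap uses the same $\rho$ and adds the pairs $A\setminus A'\subseteq\mathcal U$.

(b) Suppose that a given pair has the form $v\rho(z)\in F_{xy}$. There are two choices of the endpoint $v$, which must have degree at most $r$, and then at most $r$ choices of its neighbor $z$. One of $x,y$ lies in the cluster of $z$, and the other lies in the cluster of the second endpoint. Both clusters have at most $r$ nodes, and there are two orders. The total is at most $4r^3$.

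(c) The law of $(A,K)$ is exchangeable, and tameness and the sets $N_x$ commute with relabeling. Under a uniformly random relabeling, two given nodes share an interval with probability at most

$$\frac{\lceil n/t\rceil-1}{n-1}\le\frac1t.$$

For tame nodes, $|N_x\cup N_y|\le2(r+r^2)$. A union bound gives the claim.

(d) Condition on $(A,K)$. At most $\eta n/2$ tame nodes have a type that occurs fewer than $\eta n/(2\theta_r)$ times. Let $x$ be any other tame node. Each node of $N_x$ has degree at most $r$, so it belongs to $N_y$ for at most $r(r+1)$ tame nodes $y$. Thus $x$ has at least $\eta n/(2\theta_r)-O_r(1)$ compatible partners.

Given $(A,K)$, the non-edges of $A$ are unknown independently with probability $1-q$. Each partner is therefore swappable with probability at least $(1-q)^{2r^2}$. By (b), each set $F_{xy}$ meets only $O_r(1)$ of the others, so $m_x$ has variance $O_r(n)$. With $c=(1-q)^{2r^2}\eta/(4\theta_r)$, Chebyshev's inequality gives $\mathbb P(m_x<cn\mid A,K)=O(1/n)$. The implied constant depends only on $\eta$, $r$ and $q$. Summing over $x$ completes the proof. ∎

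### A.3 Proof of Lemma 3

Let $N=\binom n2$ and let $h$ be the binary entropy function. The Bayes risk decreases with $\mu$, so $R_n(\mu)=o(n)$. Rounding the posterior mean gives at most $4R_n(\mu)$ errors in expectation. Fano's inequality for each pair and the concavity of $h$ give

$$H(A\mid Y,\mathcal U,K)\le N\,h\big(4R_n(\mu)/N\big)=o(n\log n).$$

Since $Q$ is a function of $Y$, it remains to bound $I(A;Y\mid Q,\mathcal U,K)$. Use the law of $Y$ given $Q$ under $P_\emptyset$ as a reference measure. The chain rule for relative entropy gives

$$I(A;Y\mid Q,\mathcal U,K)\le\mathbb E|A|\cdot\Big(\frac{\mu^2}2-D_{\rm KL}\big(\mathrm{Ber}(\alpha_1)\,\|\,\mathrm{Ber}(\alpha_0)\big)\Big),$$

where $\alpha_1=1-\bar\Phi(\sqrt\mu)$ and $\alpha_0=\bar\Phi(\mu-\sqrt\mu)$. The binary divergence is at least

$$\alpha_1\log(1/\alpha_0)-\log2=(1-o(1))\mu^2/2.$$

Since $\mathbb E|A|=O(n)$, the mutual information is $o(n\log n)$. ∎

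### A.4 Proof of Lemma 4

Let $\gamma>1/d$, put $\mu=\mu_\gamma$ and $Q=\{e:Y_e>\mu-\sqrt\mu\}$, and ignore the known entries. For some $\epsilon_n\to0$, we have $|A\setminus Q|\le\epsilon_nn$ with probability $1-o(1)$. Output any copy $B$ of the grid with $|B\setminus Q|\le\epsilon_nn$, or the empty graph if there is none.

We count the copies $B$ with $|B\setminus A|=f$. Suppose that $B\cap A$ has $c$ components, including isolated nodes. In the coordinates of $B$, each component is a finite subset of $\mathbb Z^d$, so it has at least $2d$ boundary edges. Each boundary edge belongs to $B\setminus A$ or leaves the box. Hence

$$2dc\le2f+2d\,n^{1-1/d}.$$

To specify $B$, choose the edges of the box that are mapped into $A$, then one label per component, and then the remaining labels along spanning trees of the components. The number of copies is thus at most

$$2^{dn}\,n^{f/d+n^{1-1/d}}\,(2d)^n=n^{f/d+o(n)}.$$

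Fix $\eta>0$ and let $f\ge\eta n$. Each non-edge of $A$ belongs to $Q$ independently with probability $n^{-\gamma+o(1)}$. A given copy is therefore eligible with probability at most

$$2^f\,n^{-(\gamma-o(1))(f-\epsilon_nn)}=n^{-\gamma f+o(n)}.$$

Since $\gamma>1/d$, the union bound over $\eta n\le f\le dn$ tends to zero. The loss is always at most $2dn$ and $\eta$ is arbitrary, so the risk is $o(n)$. ∎

### A.5 Proof of Lemma 5

We use the following theorem (Jiang and Li, 2015; Bubeck et al., 2016). If $G$ is an $n\times k$ standard Gaussian matrix and $n^3/k\to0$, then the total variation distance between $\sqrt k(GG^\top/k-I)$ and $Z$ tends to zero.

Let $\Sigma=(I-\beta A)^{-1}$. Since $S$ has the law of $\Sigma^{1/2}(GG^\top/k)\Sigma^{1/2}$, the matrix $\sqrt k(S-I)$ is within $o(1)$ in total variation of

$$\sqrt k(\Sigma-I)+\Sigma^{1/2}Z\,\Sigma^{1/2}. \tag{9}$$

Because $\|A\|_{\rm op}\le\Delta$, we have $\|\Sigma-I\|_{\rm op}=O(\beta)$ and $\|\Sigma-I-\beta A\|_F^2=O(n\beta^4)$.

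The matrix $Z$ is isotropic for the Frobenius inner product on symmetric matrices. On that space, the map $H\mapsto\Sigma^{1/2}H\Sigma^{1/2}$ is self-adjoint, and all its eigenvalues are $1+O(\beta)$. The relative entropy between the Gaussian laws of (9) and $\mu_\gamma A+Z$ is therefore

$$O(n^2\beta^2+kn\beta^4)=O\Big(\frac{n^2\log n+n\log^2n}{k}\Big)\to0.$$

Pinsker's inequality completes the proof. ∎
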